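# On the Complexity of Approximate Non-Projective Dependency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well non-projective dependency parsing can be approximated beyond the edge-factored model. Our main result is a dichotomy. Fix any strictly positive factor that depends on a bounded number of levels of the tree and treats the root as an ordinary word, and let the edge weights be given in the input. Then either the model is edge-factored, or it is NP-hard to approximate the best tree and the partition function within a factor $e^{cn}$, for some $c>0$, on sentences of length $n$. In the second case it is also NP-hard to estimate edge marginals with any constant error below $1/2$. This holds however weak the factor is, and even if each word has at most two candidate heads. We then consider $d^{th}$ order Markovization with non-negative additive scores. Unless NP $\subseteq$ BPP, the best ratio achievable in randomized polynomial time is $2^{-\Theta(d)}$ in the vertical case and $\Theta(1/d)$ in the horizontal case.

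## 1 Introduction

A dependency analysis gives each word of a sentence a head and a syntactic label, in such a way that the edges form a directed tree. If edges may cross, as they often do in languages with free word order, parsing is called *non-projective*. A data-driven parser assigns a weight to every tree. For decoding and training it needs the best tree, the sum of all tree weights (the *partition function*), and the marginal probability of each edge.

All three can be computed in polynomial time for *edge-factored* models, in which the weight of a tree is a product of edge weights. Accurate parsers, however, also score the arity of a word and combinations of neighbouring edges. McDonald and Satta (2007) proved that parsing is NP-hard with arity constraints or with vertical Markovization. They suggested that exact parsing is unlikely to be tractable for any model richer than the edge-factored one.

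Their reductions choose the interactions between edges freely and turn them into hard constraints, so that it is already hard to tell whether any tree has non-zero weight. The interactions of a log-linear model are strictly positive, and they may be very weak. This leaves two questions. Which positive interactions make parsing hard? And how well can the hard models be approximated?

We first answer these questions for a class of positive interactions that we call *fading*. It contains every positive factor on a bounded number of levels of the tree that treats the root as an ordinary word. Such a factor may look at words, labels, arities and relative word order. We show that each fixed fading interaction is either edge-factored or makes the argmax and the partition function NP-hard to approximate within an exponential factor. In the hard case, no efficient estimate of the marginals has a worst-case error bounded away from that of always answering $1/2$, unless P = NP. For vertical Markovization, two labels and an arbitrarily small bonus on one label pair are enough.

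We then let the higher-order scores be part of the input. For non-negative additive scores we give approximation algorithms and lower bounds of the same form. These separate the two kinds of Markovization: the achievable ratio decays exponentially with the vertical order, but only inversely with the horizontal order.

### 1.1 Related Work

The edge-factored argmax was reduced to a spanning tree problem by McDonald et al. (2005). The partition function and marginals were obtained from the Matrix Tree Theorem by Koo et al. (2007), Smith and Smith (2007) and McDonald and Satta (2007). Hardness was shown for grammar-driven parsing by Neuhaus and Bröker (1997) and for horizontal Markovization by McDonald and Pereira (2006). Practical higher-order parsers use methods such as belief propagation (Smith and Eisner, 2008) and dual decomposition (Koo et al., 2010), which do not come with worst-case approximation ratios.

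The closest work in optimization concerns the minimum changeover cost arborescence, a first-order vertical model with costs on label changes. Galbiati et al. (2011) proved it hard to approximate with two or three labels, and Gözüpek et al. (2016) proved it hard on restricted graphs. Those results concern particular cost structures. Ćustić and Punnen (2015) characterize when a quadratic cost on undirected spanning trees is equivalent to a linear one. We know of no earlier classification of fixed interactions by approximability, and of no earlier bounds that determine the dependence on the Markov order.

Our dichotomy contrasts with spin systems on graphs of bounded degree, where sufficiently weak interactions admit efficient approximation (see Barvinok, 2016). Its proof borrows two familiar devices. One is the amplification of a Max-Cut gap inside a partition function (Jerrum and Sinclair, 1993; see Jerrum, 2026, for a recent use of cubic Max-Cut). The other is a path that can be traversed in either direction, as in the textbook reduction to Hamiltonian path (Sipser, 1997).

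## 2 Preliminaries

We follow the notation of McDonald and Satta (2007). Let $\boldsymbol{x}=x_0x_1\cdots x_n$ be a sentence over a vocabulary $\Sigma$, and let $L$ be a set of labels. The graph $G_{\boldsymbol{x}}$ has nodes $0,\ldots,n$ and an edge $(i,j)^k$ for every label $l_k$ and all $i\ne j$ with $j\neq0$. Its directed spanning trees rooted at $0$ form the set $T(G_{\boldsymbol{x}})$. A tree always comes with its words, its labels and the left-to-right order of its nodes. Deleting a node from a tree also deletes it from the sentence.

An *interaction* is a function $\Phi$ from trees to positive reals, and we write $F=\log\Phi$. Given a sentence and rational edge weights $w_{ij}^k\ge0$, define

$$w(T)=\Phi(T)\prod_{(i,j)^k\in E_T}w_{ij}^k,\qquad Z_{\boldsymbol{x}}=\sum_{T\in T(G_{\boldsymbol{x}})}w(T).$$

We consider only inputs with $Z_{\boldsymbol{x}}>0$. The *marginal* of an edge is its probability under the distribution $w(T)/Z_{\boldsymbol{x}}$.

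The *type* of an edge consists of its two words, its label and its direction (left or right). We call $\Phi$ *edge-factored* if $F(T)$ is a constant plus a sum, over the edges of $T$, of terms depending only on the type. Such a $\Phi$ can be absorbed into the edge weights.

Fix any word of $\Sigma$ as the *padding word* and any label as the *padding label*. The root carries the padding word, which may also occur elsewhere. A *padding edge* is an edge with the padding label. For a tree $T$ and a non-root node $v$:

- $\mathrm{pad}(T)$ is obtained by adding a new root on the left, with a padding edge to the old root.
- $T^v$ is obtained by deleting $v$ and its descendants.
- $T_v$ consists of $v$ and its descendants, together with a new root on the left and a padding edge from it to $v$.

A *run* is a directed path of non-root nodes in which all words are the padding word, all edges are padding edges pointing right, and every node but the last has exactly one child.

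We write $X=Y\pm D$ for $|X-Y|\le D$. NP-hardness is with respect to polynomial-time Turing reductions.

## 3 Fading Models

In this section and the next, $\Sigma$ and $L$ are finite and $\Phi$ is fixed. We call $\Phi$ *fading* if there are constants $\nu$ and $\mu$ with the following properties.

- **(F1)** $F(\mathrm{pad}(T))=F(T)+\nu$ for every $T$.
- **(F2)** For every $\varepsilon>0$ there is an $r\ge1$ such that $F(T)=F(T^v)+F(T_v)+\mu\pm\varepsilon$ whenever $v$ is the middle node of a run of $2r+1$ nodes in $T$.

The first condition says that the root is not special. The second says that little information passes through a long run.

The main examples are the *local* interactions. Fix a depth $h\geq1$. The *view* of a node is the tree formed by the node and its descendants at distance at most $h$, with their words, labels and relative order. Let $g$ be any positive function on views, and let $\Phi(T)$ be the product of $g$ over the views of all nodes of $\mathrm{pad}^h(T)$. The extra ancestors play the role of the second root $0'$ of McDonald and Satta (2007). Arity, sibling, grandparent and grand-sibling factors of any fixed order have this form.

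Every local interaction is fading. Padding once more adds one node whose view is a chain of padding words, which gives (F1). For (F2) take $r=h$. Cutting at $v$ changes only the views of the $h$ nodes just above $v$, and it adds the views of the new nodes placed above $v$. All of these views are padding chains whose lengths do not depend on $T$. So (F2) holds with no error.

**Theorem 1.** *Let $\Phi$ be a fading interaction. If $\Phi$ is edge-factored, then the argmax, the partition function and all marginals can be computed with $O(n^3+|L|n^2)$ arithmetic operations. Otherwise there is a $c>0$ such that, for every fixed $\beta\in(0,1/2]$, the following problems are NP-hard:*

1. *finding a tree $T$ with $w(T)\ge e^{-cn}\max_{T'}w(T')$;*
2. *estimating $\log Z_{\boldsymbol{x}}$ with additive error at most $cn$;*
3. *estimating the marginal of a given edge with additive error at most $1/2-\beta$.*

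*They remain NP-hard if every word has at most two incoming edges of non-zero weight, and all weights come from a set of at most six rationals that depends only on $\Phi$ and $\beta$.*

The bound in item 3 cannot be improved. The bounds in items 1 and 2 are optimal up to the value of $c$ for local interactions with $\log g$ bounded, since ignoring $\Phi$ then costs a factor $e^{O(n)}$.

The edge-factored case follows from the algorithms cited in Section 1.1. For the rest of this section, assume that $\Phi$ is fading and not edge-factored.

### 3.1 Finding a Switch

For a non-root leaf $z$ of $T$, define its *gain* as

$$\Delta(T,z)=F(T)-F(T^z).$$

By (F1), padding does not change a gain. We look for a gain that changes when one deep subtree is detached.

An *$r$-switch* is a triple $(S,u,z)$, where $S$ is a tree, $z$ is a non-root leaf and $u\neq z$ is a non-root node. We require the subtree rooted at $u$ to contain a run of $r$ nodes that ends in a leaf other than $z$. This run is the *tail*. It contains neither $z$ nor the head of $z$. Let $S'$ be whichever of $S^u$ and $S_u$ contains $z$. The *strength* of the switch is $|\Delta(S,z)-\Delta(S',z)|$.

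**Lemma 1.** *There is a $\delta>0$ such that for every $r\ge1$ some $r$-switch has strength at least $\delta$.*

*Proof.* For a type $\tau$, let $Y_\tau$ be the tree $0\to p\to z$ whose first edge is a padding edge and whose second edge has type $\tau$. Suppose that $\Delta(T,z)=\Delta(Y_\tau,z)$ whenever the edge into the leaf $z$ has type $\tau$. Removing leaves one at a time would then show that $\Phi$ is edge-factored. So we can fix $T$ and $z$ for which the two gains differ by some $D>0$. By padding, we may assume that the head $p$ of $z$ is not the root.

Given $r$, we turn $T$ into $Y_\tau$ in steps. Each step passes from $S$ to $S'$ for some $r$-switch, or from $S'$ to $S$. To *grow a tail* at a node other than $z$, we append a run of $r$ new words to the sentence and attach it to that node. This is a step of the second kind.

For each child $j\ne z$ of $p$, grow a tail at $j$ and then delete the subtree of $j$. Next grow a tail at $p$, pass from the current tree $S$ to $S_p$, and delete that tail. The result is $Y_\tau$. If $T$ has $t$ nodes, we have used at most $2t+3$ steps. One of them changes the gain of $z$ by at least $\delta=D/(2t+3)$, which does not depend on $r$. ∎

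### 3.2 The Construction

We reduce from Max-Cut on cubic graphs. For a graph $H$ with $N$ vertices and $\xi\in\{0,1\}^{V(H)}$, let $\mathrm{cut}(\xi)$ count the edges whose ends get different values. Let $\mathrm{mc}(H)$ be the maximum of $\mathrm{cut}(\xi)$.

**Cubic Max-Cut (Berman and Karpinski, 1999; Alimonti and Kann, 2000):** *There is a $\gamma>0$ such that estimating $\mathrm{mc}(H)$ with additive error $\gamma N$ is NP-hard for cubic graphs $H$.*

We choose constants in the following order. With $\delta$ from Lemma 1, put

$$\kappa=\log\frac{(1+e^\delta)^2}{4e^\delta}>0,\qquad \varepsilon=\frac{\gamma\kappa}{60}.$$

Take $r$ as in (F2). Take an $r$-switch $(S,u,z)$ of strength at least $\delta$, and write its strength as $\log\lambda$. The number $\theta=(1+\lambda)^2/(4\lambda)$ satisfies

$$\log\lambda\ge\log\theta\ge\kappa .$$

Finally, fix an integer $R\ge(1+\log(1/\beta))/\varepsilon$, put $m=6R$, and fix a positive rational $\eta\le\lambda^{-m}/m$. None of these choices depends on $H$.

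Edges introduced below have weight 1 unless we say otherwise. All other edges have weight 0.

**Cells.** A *cell* is a copy of $S^z$, with all of its edges, and with three additions.

- We put $2r$ new nodes on the left. Together with the old root they form a run $A$ of $2r+1$ nodes that ends at the old root.
- Further to the left we put a separate run $B$ of $2r+1$ new nodes.
- We put $r+1$ new nodes on the right. They extend the tail to a run $C$ of $2r+1$ nodes.

The node $u$ has two candidate incoming edges. In *state $A$* it uses its edge from $S$. In *state $B$* it uses a padding edge from the last node of $B$. These edges have positive weights $\omega_A$ and $\omega_B$, fixed in Section 3.3.

The first nodes of $A$ and $B$ are the *inlets* of the cell, and the last node of $C$ is its *outlet*. The outlet descends from the inlet of $A$ in state $A$, and from the inlet of $B$ in state $B$. The node that is the head of $z$ in $S$ is the *socket*. Put $\Delta_A=\Delta(S,z)$ and $\Delta_B=\Delta(S',z)$. We call the state with the larger of these values *high* and the other *low*.

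**Rows.** Each vertex of $H$ gets a row of $m$ cells. In every cell we designate one inlet as *left* and the other as *right*. The left inlet of cell $i$ is attached to the outlet of cell $i-1$, and the right inlet to the outlet of cell $i+1$.

This leaves two inlets unattached in each row. We add a *spine*, which is a path from the root made of $2N$ consecutive runs of $2r+1$ nodes. One of the remaining inlets is attached to the last node of each of these runs. All these attachments are padding edges.

Write $\sigma_i=0$ if the state of cell $i$ connects its outlet to its left inlet, and $\sigma_i=1$ otherwise. If $\sigma_i=1$ and $\sigma_{i+1}=0$, the two cells contain a cycle. If there is no such $i$, every outlet is reachable from the spine, and hence so is every node of the row. The possible settings of a row are therefore exactly

$$\sigma_1\cdots\sigma_m=0^k1^{m-k},\qquad 0\le k\le m .$$

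The row is *pure* if $k\in\{0,m\}$, and *mixed* otherwise. We multiply by $\eta$ the weight of the edge that selects $\sigma_1=0$ and the weight of the edge that selects $\sigma_m=1$. A pure row then pays $\eta$ and a mixed row pays $\eta^2$.

**Probes.** A cell is *positive* if $\sigma_i=1$ is its high state, and *negative* otherwise. We control this through the designation of its inlets. In the row of each vertex, we reserve $R$ positive and $R$ negative cells for each of the three incident edges of $H$.

For an edge $ab$ of $H$, we pair the reserved cells of $a$ with those of $b$, positive with positive and negative with negative. For each pair we add a *probe*. This is a node that carries the word of $z$ and has two candidate incoming edges, one from each socket, with the label that $z$ has in $S$.

The sentence lists the root, the spine, and then one block for each pair. A block lists the nodes of its two cells that precede the position of $z$, then the probe, and then the remaining nodes, keeping the order within each cell. Each cell thus sees the probe in the position of $z$.

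The construction takes polynomial time, and $n\le K_0RN$ for a constant $K_0$ that depends only on $r$ and the switch. Put $c=\varepsilon/K_0$ and $U=\varepsilon RN$. Then $c$ does not depend on $\beta$, and

$$cn\le U,\qquad N\le U,\qquad N\log(1/\beta)\le U. \tag{1}$$

### 3.3 The Weight of a Tree

Let $T$ be a tree of non-zero weight. Apply (F2) successively at the middle nodes of the runs $A$, $B$ and $C$ of every cell. These runs are disjoint, so each remains a run in one piece until it is cut. There are $6RN$ cells and $18RN$ cuts. Hence $F(T)$ equals a constant plus the sum of $F$ over the pieces, with error at most $18U$.

The piece containing the spine is the same for every $T$. So is each piece that starts at the middle of a run $C$. Each cell contributes two further pieces:

- In state $A$ they are $\mathrm{pad}^{r+1}(S)$ and a padding chain.
- In state $B$ they are $\mathrm{pad}^{r+1}(S^u)$ and $\mathrm{pad}^{r+1}(S_u)$.

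In both cases $z$ is omitted if the probe is attached to the other cell of the pair.

Let $\psi_A$ and $\psi_B$ be the sums of $F$ over these two pieces when $z$ is omitted. They are the same for all cells. Attaching the probe adds $\Delta_A$ or $\Delta_B$, respectively. We now fix rationals $\omega_A,\omega_B$ with $\log\omega_A=-\psi_A\pm\varepsilon$ and $\log\omega_B=-\psi_B\pm\varepsilon$. This cancels the terms $\psi$ with a further error of at most $6U$.

Let $M(T)$ count the mixed rows, and let $P(T)$ count the probes attached to a high cell. Every probe is attached exactly once, and the two gains differ by $\log\lambda$. Therefore

$$\log w(T)=K+M(T)\log\eta+P(T)\log\lambda\pm24U, \tag{2}$$

where $K$ does not depend on $T$. Cutting the runs of the spine as well leaves only pieces of bounded size, so $|K|=O(n)$.

For $\xi\in\{0,1\}^{V(H)}$, let $\mathcal T_\xi$ be the set of trees of non-zero weight in which the row of each vertex $a$ has $\sigma_1=\xi_a$. Let $Z_\xi$ be their total weight.

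**Lemma 2.** *There are numbers $K_1,K_2$, independent of $\xi$, such that*

$$\max_{T\in\mathcal T_\xi}\log w(T)=K_1+R\,\mathrm{cut}(\xi)\log\lambda\pm25U,$$

$$\log Z_\xi=K_2+R\,\mathrm{cut}(\xi)\log\theta\pm25U .$$

*Proof.* We first work with the weights $\eta^{M(T)}\lambda^{P(T)}$. Once the rows are set, the probes choose their heads independently, because they are leaves.

Exactly one setting in $\mathcal T_\xi$ has all rows pure. Consider an edge $ab$ of $H$ in this setting.

- If $\xi_a\ne\xi_b$, each of its $2R$ pairs has one high and one low cell. Its probes contribute $\lambda^{2R}$ to the maximum and $(1+\lambda)^{2R}$ to the sum.
- If $\xi_a=\xi_b$, then $R$ pairs have two high cells and $R$ pairs have two low cells. The contributions are $\lambda^R$ and $(4\lambda)^R$.

Up to factors independent of $\xi$, the pure setting thus has maximum $\lambda^{R\,\mathrm{cut}(\xi)}$ and sum $\theta^{R\,\mathrm{cut}(\xi)}$.

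Making one row mixed changes at most $m$ cells. Each change multiplies the contribution of one probe, to either the maximum or the sum, by at most $\lambda$. With the penalty included, each mixed row multiplies both quantities by at most $\eta\lambda^m\le1/m$. So mixed rows do not increase the maximum. Since a row has $m-1$ mixed settings, they increase the sum by a factor of at most $2^N$. The lemma follows from (1) and (2). ∎

### 3.4 Argmax, Partition Function and Marginals

We show that solving any of the three problems yields $\mathrm{mc}(H)$ with error at most $60U/(R\kappa)=\gamma N$.

Suppose first that we have a tree within a factor $e^{cn}$ of the best. It lies in some $\mathcal T_\xi$. By Lemma 2,

$$R\,(\mathrm{mc}(H)-\mathrm{cut}(\xi))\log\lambda\le50U+cn\le51U,$$

so $\mathrm{cut}(\xi)$ is the required estimate.

For the partition function, summing over the $2^N$ choices of $\xi$ gives

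$$\log Z_{\boldsymbol{x}}=K_2+R\,\mathrm{mc}(H)\log\theta\pm26U .$$

Now give weight zero, in every row, to the edge that selects $\sigma_1=1$. Only the trees with $\xi=(0,\ldots,0)$ remain, so the new log partition function is $K_2\pm25U$. Subtracting the estimates for the two instances gives $R\,\mathrm{mc}(H)\log\theta\pm53U$. We divide by a sufficiently accurate fixed rational approximation of $R\log\theta$.

For the marginals, process the rows one at a time. Estimate the marginal of the edge that selects $\sigma_1=1$. Choose the value 1 if the estimate is at least $1/2$, and 0 otherwise. The chosen value has probability at least $\beta$. Condition on it by giving the other edge weight zero, and move to the next row. We end with a $\xi$ for which $Z_\xi\ge\beta^NZ_{\boldsymbol{x}}$. By Lemma 2,

$$R\,(\mathrm{mc}(H)-\mathrm{cut}(\xi))\log\theta\le50U+N\log(1/\beta)\le51U .$$

In all these instances each word has at most two candidate edges, and the weights lie in $\{0,1,\omega_A,\omega_B,\eta\omega_A,\eta\omega_B\}$. This proves Theorem 1. ∎

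## 4 Applications

### 4.1 Min-Risk Decoding and Sampling

Let $\Phi$ be fading and not edge-factored. Then min-risk decoding under Hamming risk is NP-hard. Recall that a min-risk tree maximizes the sum of the marginals of its edges. In our instances the probability that $\sigma_i=1$ is non-decreasing along a row. So giving every word its most probable incoming edge, with ties resolved towards $\sigma_i=1$, produces a tree. It follows that every min-risk tree uses only edges with marginal at least $1/2$. A min-risk decoder can therefore drive the last procedure of Section 3.4 with $\beta=1/2$.

Sampling is also hard. By Lemma 2, the sets $\mathcal T_\xi$ with $\mathrm{cut}(\xi)<\mathrm{mc}(H)-\gamma N$ have total probability at most $2^Ne^{50U-60U}\le e^{-9N}$. A sampler within total variation distance $1-\beta$ would thus return a nearly maximum cut with probability at least $\beta-e^{-9N}$. Repetition amplifies this probability. Hence, for fixed $\beta>0$, no such sampler runs in polynomial time unless NP $\subseteq$ BPP.

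### 4.2 Arity and Label Features

An interaction is edge-factored exactly when the gain of a leaf depends only on the type of its edge. This makes Theorem 1 easy to apply. In the following cases $f$ is a fixed positive function.

- **Arity.** A node with $t$ children contributes $f(t)$. A leaf added to such a node has gain $\log(f(0)f(t+1)/f(t))$. The model is hard unless $f$ is a geometric sequence.
- **Vertical label pairs.** An edge labeled $l'$ directly below an edge labeled $l$ contributes $f(l,l')$. The model is hard unless $f(l,l')$ is independent of $l$.
- **Horizontal label pairs.** Consecutive siblings labeled $l$ and $l'$ contribute $f(l,l')$. An only child has gain 0, so the model is hard unless $f$ is identically 1.

The second case is a special case of the first-order vertical model of McDonald and Satta (2007). Their reduction uses a label set that grows with the input, and pair weights equal to zero. Here it suffices to take two labels, with $f=1.001$ on one pair and $f=1$ on the other three.

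Many parsers give the root features of its own, and this does not affect hardness. In our instances the root has one child, which starts a run of $2r+1$ nodes, and $r$ may be any sufficiently large constant. Suppose that $\Phi'/\Phi$ lies between two positive constants on such trees. Replacing $\Phi$ by $\Phi'$ adds $O(1)$ to the error in (2). Since $N\log 2+O(1)\le U$ for large $N$, Lemma 2 and all its consequences hold for $\Phi'$.

### 4.3 Latent Variable Models

Fading interactions need not be local. Give each node a hidden state from a finite set. Give each edge type a positive matrix of weights on pairs of states, and let $\Phi(T)$ sum the resulting products over all state assignments. Let $W$ be the matrix of a rightward padding edge between padding words, with Perron eigenvalue $e^\nu$. Weight the state of the root by the left Perron vector $p$ of $W$, normalized to sum to 1.

Then (F1) holds. If $v$ is the middle node of a run of $2r+1$ nodes, there are positive vectors $a$ and $b$ with

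$$\Phi(T)=a^\top W^{2r}b,\qquad \Phi(T^v)=a^\top W^{r-1}\mathbf 1,\qquad \Phi(T_v)=p^\top W^{r+1}b .$$

By the Perron–Frobenius theorem, $e^{-\nu r}W^r$ converges to a positive matrix $qp^\top$. Hence $\Phi(T)/(\Phi(T^v)\Phi(T_v))$ tends to 1 uniformly in $a$ and $b$. This is (F2), so Theorem 1 applies.

### 4.4 Limits of the Dichotomy

None of our three assumptions can simply be dropped. The following models are tractable without being edge-factored.

- Let $\Phi=2$ if the root has exactly one child, and $\Phi=1$ otherwise. Only (F1) fails. The trees with $\Phi=2$ are handled by trying each possible child.
- Let $\Phi=2$ if some edge has a given non-padding label, and $\Phi=1$ otherwise. Only (F2) fails. The partition function is a linear combination of two determinants. For the argmax, compare the edge-factored optimum with the optimum through each edge of that label.
- Allow local factors to be zero. They can then force the tree $0\to1\to\cdots\to n$, on which label pairs are handled by the Viterbi and forward-backward algorithms.

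## 5 Vertical and Horizontal Markovization

We now fix an order $d\ge1$, and make the label set and the higher-order scores part of the input. In the *vertical* model, a *part* is a labeled directed path with between 1 and $d+1$ edges. In the *horizontal* model, a part is a head with between 1 and $d+1$ labeled modifiers. It occurs in a tree if these modifiers are consecutive among the children of that head.

Every part $\pi$ has a rational score $s(\pi)\ge0$. The score of a tree is the sum of the scores of its parts, and no edge is forbidden. An algorithm has *ratio* $\rho$ if the expected score of its output is at least $\rho$ times the optimum.

### 5.1 Vertical Markovization

**Theorem 2.** *For fixed $d$, the vertical model with non-negative scores has a randomized polynomial-time algorithm with ratio $1/(2\cdot6^{d+1})$. For every $\varepsilon>0$, achieving ratio $(1-1/e)^d+\varepsilon$ is NP-hard.*

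The algorithm rounds a linear program over paths from the top down, in the manner of Garg et al. (2000); see also Bateni et al. (2009). We damp the sampling at each step and give priority to longer paths. This keeps the loss per edge constant.

Consider all labeled simple paths of $G_{\boldsymbol{x}}$ with at most $d+1$ edges, including *trivial* paths with no edges. Write $|\pi|$ for the number of edges. Introduce variables $y_\pi\ge0$, with $y_\pi=1$ for trivial paths. Maximize $\sum_{|\pi|\ge1}s(\pi)y_\pi$ subject to

$$\sum_{\substack{\pi'\text{ ends at }v\\ \pi\text{ is a proper prefix of }\pi'}}y_{\pi'}\le y_\pi\quad\text{for all }\pi,v, \tag{3}$$

$$\sum_{\substack{\pi\text{ ends at }v\\ |\pi|=k}}y_\pi\le1\quad\text{for all }v,k. \tag{4}$$

A tree has at most one path between two nodes, and at most one path of each length into a node. So the value of the program is at least the optimum score.

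Take an optimal solution and discard the paths with $y_\pi=0$. Let $\pi^-$ be $\pi$ without its last edge; by (3), $y_\pi\le y_{\pi^-}$. Mark each non-trivial path independently with probability $y_\pi/(3y_{\pi^-})$. Call a path *alive* if all its non-trivial prefixes, including itself, are marked. This has probability $3^{-|\pi|}y_\pi$.

A *rival* of $\pi$ is a different path that ends at the same node and has at least as many edges. We *keep* $\pi$ if it is alive and none of its prefixes, including the trivial one and $\pi$ itself, has an alive rival.

Prefixes of kept paths are kept, and at most one kept path ends at each node. So the edges of the kept paths give each node at most one head. Along each such edge, the length of the kept path increases by one, which excludes cycles. Attaching every word without a head to the root gives a tree that contains all kept paths.

It remains to bound the probability that a path $\pi$ is kept. Let its prefixes be $\pi_0,\ldots,\pi_k$, and condition on $\pi$ being alive. The rivals of $\pi_i$ are of two kinds.

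- Some share no non-trivial prefix with $\pi$. They have at least $\max(i,1)$ edges and are unaffected by the conditioning. By (4), the expected number alive is at most $\sum_{t\ge\max(i,1)}3^{-t}$.
- The others have longest common prefix $\pi_j$ with $\pi$, for some $j\ge1$. Since paths are simple, $j<i$. Such a rival $\pi'$ is alive with probability $3^{-(|\pi'|-j)}y_{\pi'}/y_{\pi_j}$. By (3), the expected number alive is at most $3^{-(i-j)}$ for each $j$.

The total is at most $\sum_{t\ge1}3^{-t}=1/2$. Hence $\pi_i$ has no alive rival with probability at least $1/2$. These $k+1$ events are decreasing in the remaining independent marks. By the inequality of Harris (1960), the probability of their intersection is at least the product of their probabilities. So $\pi$ is kept with probability at least

$$3^{-k}\,2^{-(k+1)}\,y_\pi\ \ge\ \frac{y_\pi}{2\cdot6^{d+1}}.$$

Since scores are non-negative, the claimed ratio follows.

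For the lower bound we compose a covering problem with itself. Recursive composition of this general kind was used for Steiner problems by Halperin and Krauthgamer (2003).

**Maximum Coverage (Feige, 1998):** *Fix $\rho$ with $1-1/e<\rho<1$. Given sets $X_1,\ldots,X_q\subseteq\Omega$ and an integer $t\le q$, it is NP-hard to distinguish the case where some $t$ sets cover $\Omega$ from the case where any $t$ sets cover at most $\rho|\Omega|$ elements.*

Take the labels $1,\ldots,q$. For each sequence $(a_1,\ldots,a_i)\in\Omega^i$ with $0\le i\le d$, create a *group* of $t$ words at *level* $i$. Call a path $0\to v_0\to\cdots\to v_i$ *good* if, for some $a_1,\ldots,a_i$:

- each $v_j$ belongs to the group of $(a_1,\ldots,a_j)$;
- for each $j\ge1$ we have $a_j\in X_k$, where $k$ labels the edge into $v_{j-1}$.

Good paths with $d+1$ edges get score 1, and all other parts get score 0. The instance has polynomial size.

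Suppose that $t$ sets cover $\Omega$. In every group, use their indices as the labels of the $t$ words. Attach level 0 to the root. Attach each word of the group $(a_1,\ldots,a_i)$ to a word of the group $(a_1,\ldots,a_{i-1})$ whose set contains $a_i$. The score is $t|\Omega|^d$.

In the other case, take any tree, and call a group *reached* if a good path of the tree ends in it. The words of a group carry at most $t$ labels. So at most $\rho|\Omega|$ of the groups directly below it are reached, and none is reached unless the group itself is. The score is therefore at most $t(\rho|\Omega|)^d$. Taking $\rho$ close to $1-1/e$ proves Theorem 2. ∎

### 5.2 Comparison with the Edge-factored Estimate

The same construction limits how far one can improve on simply ignoring the higher-order factors. Fix a rational $\lambda>1$. Suppose that the edge weights are 0 or 1, and that the input lists some paths with $d+1$ edges. Each listed path that occurs in a tree multiplies its weight by $\lambda$. Let $Z_0$ be the partition function without these factors, which the Matrix Tree Theorem computes. At most one listed path of a tree ends at each word, so

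$$Z_0\le Z_{\boldsymbol{x}}\le\lambda^nZ_0 .$$

For large $d$, it is NP-hard to narrow this range by more than a small fraction on the logarithmic scale.

**Theorem 3.** *For fixed $d\ge2$, $\lambda>1$ and sufficiently small $\varepsilon>0$, it is NP-hard to distinguish*

$$Z_{\boldsymbol{x}}\ge\lambda^{(1-\varepsilon)n}Z_0\qquad\text{from}\qquad Z_{\boldsymbol{x}}\le\lambda^{((1-1/e)^{d-1}+\varepsilon)n}Z_0 .$$

*Proof.* Use the construction above with $d-1$ in place of $d$. Let it have $n_0$ words, and give all its edges weight 1. Below each word of the last level add the same number of new leaves, $n_1$ in total. Each new leaf has one incoming edge of weight 1, and all other edges that touch it have weight 0. List the good paths with $d$ edges, each extended by an edge to a new leaf.

We have $n=n_0+n_1$ and $1\le Z_0\le(qn_0)^{n_0}$. A polynomial $n_1$ ensures $\varepsilon n\ge n_0+\log_\lambda Z_0$. If there is a cover, then $Z_{\boldsymbol{x}}\ge\lambda^{n_1}\ge\lambda^{(1-\varepsilon)n}Z_0$. In the other case every tree has at most $\rho^{d-1}n_1$ listed paths, so $Z_{\boldsymbol{x}}\le\lambda^{\rho^{d-1}n}Z_0$. Take $\rho$ close to $1-1/e$. ∎

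### 5.3 Horizontal Markovization

**Theorem 4.** *For fixed $d$, the horizontal model with non-negative scores has a randomized polynomial-time algorithm with ratio $1/(8d+9)$. For all sufficiently large $d$, no polynomial-time algorithm has ratio $13/(d+1)$ unless NP $\subseteq$ BPP.*

*Proof.* As with head automata (Koo et al., 2010), represent the possible lists of labeled modifiers of a head as the source-to-sink paths of an acyclic network. A state records the last $d$ modifiers. An arc appends a modifier, and carries the scores of the parts that end with it. The network has polynomial size.

Write the optimum as $O_0+O_1$, where $O_0$ comes from the parts headed by the root. We build two trees. For the first, compute the best non-empty list for the root, and attach all other words to one member of that list. This tree has score at least $O_0$.

For the second, send one unit of flow through the network of each non-root head. Maximize the total score, subject to a total flow of at most 1 on the arcs that append any given word. The value is at least $O_1$. Make each word *active* independently with probability $\alpha=1/(4d+4)$, and let each active word draw a list independently from a path decomposition of its flow. An inactive word that occurs in exactly one list is attached as that list prescribes. All other words are attached to the root. Active words are children of the root, so the result is a tree.

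Condition on a head being active and on its list, and consider a part in that list. Each of its modifiers is active with probability $\alpha$, and occurs in another list with probability at most $\alpha$. So the part occurs in the tree with probability at least $1-2\alpha(d+1)=1/2$. The expected score is thus at least $O_1/(8d+8)$. The better of the two trees has expected score at least

$$\max\left\{O_0,\frac{O_1}{8d+8}\right\}\ge\frac{O_0+O_1}{8d+9}.$$

For the lower bound, Lee et al. (2024) prove the following. For every $\varepsilon>0$ and all sufficiently large $k$, maximum $k$-dimensional matching cannot be approximated within a factor $k/(12+\varepsilon)$ in polynomial time unless NP $\subseteq$ BPP. Put $k=d+1$, and create a word for each element and for each tuple. Give score 1 to the part in which a tuple has its $k$ elements as consecutive modifiers, and score 0 to all other parts. Since each element has one head, the scoring parts of a tree form a matching. Conversely, every matching extends to a tree by attaching the remaining words to the root. The reduction therefore preserves the ratio. ∎

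Table 1 collects the bounds. Repeating a randomized algorithm turns its expected ratio into nearly the same ratio with high probability. So the lower bounds also apply to randomized algorithms unless NP $\subseteq$ BPP.

| | Achievable ratio | Hard ratio |
|---|---|---|
| Vertical, order $d$ | $1/(2\cdot6^{d+1})$ | $(1-1/e)^d+\varepsilon$ |
| Horizontal, order $d$ | $1/(8d+9)$ | $13/(d+1)$, for large $d$ |

Table 1: Approximability of Markovized parsing with non-negative additive scores.

## 6 Discussion

We have confirmed the suggestion of McDonald and Satta (2007) for every fading interaction, and shown that it extends to approximate inference. Assuming P $\ne$ NP, such a model is either edge-factored or admits no approximation within a certain exponential factor. Weak interactions and aggressive pruning do not remove this difficulty. The reason is that the tree constraint can itself tie together a long row of attachment decisions, and a small preference repeated along the row becomes a large one.

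The dichotomy does not classify models with hard constraints, models whose only higher-order features lie near the root, or higher-order features that depend on absolute distances in the sentence. Section 4.4 shows that the first two classes contain tractable exceptions. Our algorithms need non-negative scores and no forbidden edges, and the base of the vertical ratio is located only between $1/6$ and $1-1/e$.

The instances in Theorem 1 depend on cycles among the candidate edges and on a wide, though fixed, range of edge weights. It would be useful to find conditions on the edge weights under which weak interactions can be approximated well, and to test whether trained parsers meet them.
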